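# Similarity Clustering with Any Fraction of Outliers: A Sharp Low-Degree Threshold for Homogeneous Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees of Vinayak and Hassibi for recovering clusters of size $m$ from an $n\times n$ similarity matrix require the normalized density $a=(\mu_{in}-\mu_{out})m/(\sigma\sqrt n)$ to exceed 2. We ask how far this constant can be lowered. We consider randomly assigned clusters with a common mean similarity and a common expected size $n^{1/2+\beta}\le m\le n^{1-\beta}$. They cover a fraction $\theta$ of the points, and the rest are outliers. We identify an explicit threshold $c(\theta)$, which increases from $e^{-1/2}$ at $\theta=0$ to 1 at $\theta=1$. Above it, a polynomial-time algorithm that knows the model parameters recovers all clusters and outliers exactly, for arbitrary bounded entry distributions with the prescribed means and variance. Below it, every multilinear polynomial of degree at most $n^{\beta/50}$ has vanishing correlation with the clustering. For Gaussian or two-valued similarities, the lower bound covers all polynomials of that degree.**

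## I. Introduction

Clustering from pairwise similarities faces two obstacles: the similarities are noisy, and many points may belong to no cluster. Vinayak and Hassibi [1] studied both in a model that specifies only the means and the variance of the similarity matrix $\mathbf A$. They gave conditions, with explicit constants, for exact recovery by the convex program

$$\min_{\mathbf X}\ \tfrac12\|\mathbf A-\mathbf X\|_F^2+\lambda\operatorname{trace}(\mathbf X)\quad\text{subject to}\quad \mathbf X\succeq0,\ \ \mathbf X\ge0,\ \ \mathbf X\mathbf 1\le\mathbf 1. \tag{I.1}$$

Suppose that the clusters have size $m$, the mean similarity is $\mu_{in}$ inside a cluster and $\mu_{out}$ elsewhere, and the variance is $\sigma^2$. Each guarantee in [1] then requires

$$a:=\frac{(\mu_{in}-\mu_{out})\,m}{\sigma\sqrt n}>2. \tag{I.2}$$

This raises two questions:

1) How small can $a$ be for an efficient method that does not know the noise distributions?
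2) How does the best constant depend on the fraction of outliers?

For particular noise distributions, two extreme cases are understood. Without outliers, the relevant constant is the Kesten–Stigum value 1 [2]. For a single small cluster among outliers it is $e^{-1/2}$ [3]–[5]. Between these cases, a constant amount of information about which points are outliers is available even when the clusters remain hidden. A sharp answer must account for exactly how much this information helps.

For the homogeneous model of Section II, we obtain the following results:

1) We prove a lower bound against low-degree polynomial estimators below an explicit curve $c(\theta)$, for every fraction of outliers (Section III-A).
2) We give a polynomial-time algorithm for exact recovery above the same curve. It uses the model parameters, but the entry distributions may be unknown and all different (Section III-B).
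3) We show that the curve is strictly increasing and joins the two known constants (Section III-C).

## II. Model

We use the model of [1] with homogeneous clusters and a random assignment. Self-similarities are not observed.

**Definition 2.1 (Homogeneous Similarity Block Model):** Put $\rho=m/n$, and let $K\ge1$ satisfy $K\rho\le1$. The labels $z_1,\dots,z_n$ are independent. Each equals $k$ with probability $\rho$ for every $k\in[K]$, and otherwise equals 0, which denotes an outlier. Write
$$x_{ij}=1\{z_i=z_j\ne0\},\qquad u_i=1\{z_i\neq0\}.$$
Given $z$, the entries $A_{ij}=A_{ji}\in[0,1]$, $i<j$, are independent with variance $\sigma^2$. Their mean is $\mu_{in}$ if $x_{ij}=1$ and $\mu_{out}$ otherwise. Their distributions are otherwise arbitrary and may depend on $i$, $j$ and $z$.

Throughout, $a,\sigma>0$, $\mu_{out}$ and $\beta\in(0,1/4]$ are fixed, $\mu_{in}$ is determined by the definition of $a$ in (I.2), and

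$$n^{1/2+\beta}\le m\le n^{1-\beta},\qquad \theta_n:=K\rho\to\theta\in[0,1]. \tag{II.1}$$

Two special noise distributions will be useful.

- The *two-valued instance* has entries in $\frac{\mu_{in}+\mu_{out}}2\pm\sqrt{\sigma^2+(\mu_{in}-\mu_{out})^2/4}$, with probabilities chosen to give the required means. Its variance is $\sigma^2$. If $\sigma<\min\{\mu_{out},1-\mu_{out}\}$, it satisfies Definition 2.1 for large $n$.
- The *Gaussian instance* has normal entries and drops the restriction to $[0,1]$. It is the model simulated in [1].

Set $Y_{ij}=(A_{ij}-\mu_{out})/\sigma$ and $\delta=a\sqrt n/m$. For a set $H$ of pairs let $Y^H=\prod_{e\in H}Y_e$. For all the distributions above,

$$\mathrm E[Y^HY^{H'}\mid z]=\prod_{e\in H\triangle H'}\delta x_e\prod_{e\in H\cap H'}(1+\delta^2x_e). \tag{II.2}$$

## III. Main Results

The results involve three quantities:

- *Gain:* for a standard normal $Z$,
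$$\psi_\theta(s):=\mathrm E\,\frac1{\theta+(1-\theta)e^{\sqrt s Z-s/2}}.$$
- *Critical density:* $c(\theta):=\psi_\theta(1)^{-1/2}$.
- *Correlation* of an estimator $f(\mathbf A)$ of $x_{12}$:
$$\operatorname{Corr}(f):=\frac{|\mathrm E[fx_{12}]|}{\sqrt{\mathrm E f^2\,\mathrm E x_{12}^2}}.$$

A perfect estimator has correlation 1. A nonzero constant has correlation $\sqrt{\theta_n\rho}$, which tends to zero.

### A. Below the Threshold

**Theorem 1:** [Lower Bound] Assume (II.1) and $a<c(\theta)$. For large $n$ and any distributions allowed by Definition 2.1, every multilinear polynomial $f$ of degree at most $n^{\beta/50}$ satisfies
$$\operatorname{Corr}(f)\le3\sqrt{\theta_n\rho}.$$
In the two-valued and Gaussian instances, this holds for all polynomials of that degree.

### B. Above the Threshold

**Theorem 2:** [Exact Recovery] Assume (II.1) and $a>c(\theta)$. The following statements hold uniformly over the distributions allowed by Definition 2.1, and in the Gaussian instance.

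(i) Some multilinear polynomial of degree $O(\log n)$ has correlation bounded away from zero.

(ii) A randomized algorithm, given the model parameters, finds all clusters and outliers with probability $1-o(1)$, using $n^{O(1)}$ arithmetic operations.

### C. Effect of the Outliers

**Proposition 3:** The function $c$ is continuous and strictly increasing on $[0,1]$, with $c(0)=e^{-1/2}$ and $c(1)=1$.

For illustration, numerical quadrature gives $c(0.5)\approx0.91$ and $c(0.1)\approx0.72$.

### D. Discussion

1) **Room for Improvement:** In our setting, the constant 2 in (I.2) can be divided by a factor between 2 and $2\sqrt e$, depending on $\theta$. Any positive limiting fraction of outliers permits exact recovery below the Kesten–Stigum value.

2) **Number of Outliers Tolerated:** Put $d_*=(\mu_{in}-\mu_{out})m/\sigma$. When almost all points are outliers, (I.2) requires $n<d_*^2/4$. Theorem 2 allows $n=(e-\epsilon)d_*^2$ for any fixed small $\epsilon>0$. This is a gain of nearly $4e$.

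3) **Interpretation of the Curve:** Suppose each $u_i$ is observed in Gaussian noise with signal-to-noise ratio $s$. Weighting row sums by the resulting posterior probabilities gives a new observation with ratio $a^2\psi_\theta(s)$. The same number is the growth factor, per step, of the signal-to-noise ratio along weighted paths. The clusters become visible when the recursion $s\mapsto a^2\psi_\theta(s)$ crosses 1.

4) **Meaning of the Lower Bound:** Theorem 1 is unconditional, but it concerns polynomials. It is evidence, and not a proof, that other efficient algorithms fail. Multilinearity cannot be dropped for every instance, since the value of a single entry can reveal $x_{ij}$ when the two distributions have disjoint supports.

5) **Scope:** Unlike Program I.1, our algorithm needs the model parameters, and the exponent of its running time depends on $a$ and $\theta$. We do not treat $a=c(\theta)$, unequal clusters, or $m=\Theta(\sqrt n)$.

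### E. Proof Outline

For Theorem 1, we give the estimator noisy observations of the $u_i$, correlated with the noise in $\mathbf A$. They are designed so that the labels stay independent after conditioning, while the part of the signal that is linear in the labels nearly cancels. A cumulant expansion then converges whenever the recursion stays below 1.

For Theorem 2, we sum over self-avoiding paths with small trees attached to their vertices. The trees supply the posterior weights. Since the sum is multilinear, (II.2) determines its second moments for every noise distribution. A final step on held-out points gives exact recovery. Complete proofs are in the appendices.

## IV. Related Works

**Convex Programs:** Ames [6] and Chen and Xu [7] give orderwise guarantees for several clusters with outliers. The conditions in [1] have explicit constants and allow unequal clusters. Hajek, Wu and Xu [8] prove limits for a semidefinite relaxation of the hidden community problem.

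**A Single Cluster:** The constant $e^{-1/2}$ comes from the message-passing algorithms of Deshpande and Montanari [3] and Hajek, Wu and Xu [4]. Sohn and Wein [5] prove the matching low-degree lower bound. For that case, their degree range is larger than ours.

**Many Clusters:** Chin, Mossel, Sohn and Wein [2] prove low-degree hardness below the Kesten–Stigum bound for symmetric block models with up to $n^{1/2-\epsilon}$ communities and no outliers. Zhang, Moore and Newman [9] study how unequal groups make degrees informative. To our knowledge, the threshold for polynomially many clusters with $0<\theta<1$ was not known in either direction.

**Low-Degree Estimation:** We use the cumulant inequality of Schramm and Wein [10]. Montanari and Wein [11] relate message passing to tree polynomials of constant degree. Li [12] and Fu, Jones, Sohn and Wein [13] obtain growing-degree lower bounds for spiked Wigner estimation. Li's argument is the closest to ours: it uses cumulants conditioned on an auxiliary Gaussian channel calibrated to the message-passing fixed point. It concerns rank one, whereas our rank may grow polynomially. Our noise decomposition adapts Bolthausen's conditioning technique [14].

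**Counting Paths:** Hopkins and Steurer [15] recover communities with self-avoiding walks, evaluated by color coding [16]. We attach signed combinations of trees to these walks and preserve the cancellations among them over logarithmic length.

## V. Conclusions

For homogeneous clusters in the range (II.1), polynomial-time exact recovery is possible above $c(\theta)$ without knowledge of the noise distributions. Low-degree multilinear estimators fail below $c(\theta)$. It would be useful to reach this curve with a faster algorithm that needs no model parameters.

## Appendix A: The Scalar Channel

In all proofs $n$ is large, and $C$ denotes a constant depending only on the fixed parameters. We write $|\cdot|$ for the Euclidean norm of a vector.

Let $u\sim\mathrm{Bernoulli}(\theta)$ and $y_s=su+B_s$, where $B$ is an independent Brownian motion. The likelihood ratio of the observations up to time $s$ given $u=1$, relative to their unconditional law, is
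$$L_s=\frac{e^{y_s-s/2}}{1-\theta+\theta e^{y_s-s/2}}\le\max\{1,e^{y_s}\}.$$
It is a martingale, the posterior probability of $u=1$ is $\theta L_s$, and
$$\mathrm EL_s^2=\mathrm E[L_s\mid u=1]=\psi_\theta(s).$$
Itô's formula gives $dL=L(1-\theta L)\,d\tilde B$, where $\tilde B_s=y_s-\int_0^s\theta L_r\,dr$ is the innovation Brownian motion. Hence $\psi_\theta'=\mathrm E[L^2(1-\theta L)^2]$, and

$$0\le\psi_\theta'\le\psi_\theta,\qquad \psi_\theta(s)\ge e^{s-1}\psi_\theta(1)\ge s\,\psi_\theta(1)\quad(0\le s\le1). \tag{A.1}$$

*Proof of Proposition 3.* Let $\xi=e^{Z-1/2}$. The function $\theta\mapsto\mathrm E(\theta+(1-\theta)\xi)^{-1}$ is continuous and strictly convex. Its derivative at 1 is $\mathrm E\xi-1=0$, so it is strictly decreasing. Its values at 0 and 1 are $e$ and 1. ∎

## Appendix B: Proof of Theorem 1

By (II.2), the correlation of a multilinear polynomial is the same in every instance. In the two-valued instance, every polynomial agrees with a multilinear one of no larger degree. It therefore suffices to treat all polynomials in the Gaussian instance.

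We may also reveal a diagonal. Thus let
$$Y=\delta\,\mathbf Z\mathbf Z^T+G,\qquad \mathbf Z_{ik}=1\{z_i=k\}\quad(k\in[K]).$$
Here $G$ is standard Gaussian on the space of symmetric matrices with inner product $\frac12\operatorname{tr}(MM')$. In this appendix, $\|\cdot\|$ is the corresponding norm. Put
$$D=\lfloor n^{\beta/50}\rfloor,\qquad \varepsilon=n^{-\beta/4},\qquad \omega=\exp(\log^{2/3}n).$$
Note that $\delta\le\varepsilon$ and $\omega=n^{o(1)}$.

### Step 1: Side information

Write $\psi=\psi_{\theta_n}$. There is a constant $\bar s<1$ with $a^2\psi(1)\le\bar s$. Define
$$s_0=0,\qquad s_{t+1}=a^2\psi(s_t),\qquad \Delta_t=s_t-s_{t-1}.$$
By (A.1), $s_t\le\bar s$ and $0\le\Delta_{t+1}\le\bar s\Delta_t$. Let $T\ge1$ be the first index with $\Delta_{T+1}\le\varepsilon^2$. Then $T=O(\log n)$, $\Delta_t>\varepsilon^2$ for $t\le T$, and $\sum_t\sqrt{\Delta_t}\le C$.

Let $\zeta_1,\dots,\zeta_T$ be independent standard Gaussian vectors, independent of $z$. The side information is
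$$S=(y_1,\dots,y_T),\qquad y_t=\sqrt{\Delta_t}\,u+\zeta_t.$$
In each coordinate, the first $t$ observations form the channel of Appendix A at time $s_t$. Let $L_t\in\mathbb R^n$ be the vector of likelihood ratios, with $L_0=\mathbf 1$ and $L_{-1}=0$. Given $S$, the labels are independent, and
$$p_i:=\mathrm P(z_i=k\mid S)=\rho L_T(i)\qquad(k\in[K]).$$

For $1\le t\le T$ put
$$e_t=\frac{a(L_{t-1}-L_{t-2})}{\sqrt{n\Delta_t}}.$$
The martingale property gives $\mathrm E\langle e_t,e_r\rangle=1\{t=r\}$. Apply Gram–Schmidt to get orthonormal $q_1,\dots,q_T$, using any fixed rule in degenerate cases. Then $q_t$ depends only on $y_1,\dots,y_{t-1}$. Let $P$ be the projection onto their span.

Let $\mathcal G$ be the event that all $L_t(i)\le\omega$ and all $\langle L_t,L_r\rangle/n$ are within $n^{-1/3}$ of their means. Every fixed moment of $L_t(i)$ is uniformly bounded. Gaussian tails and Rosenthal's inequality therefore give $\mathrm P(\mathcal G^c)\le n^{-3}$.

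On $\mathcal G$, the Gram matrix of the $e_t$ differs from $I$ by at most $CTn^{-1/3}\varepsilon^{-2}\le\varepsilon^2$ in operator norm. Hence $|q_t-e_t|\le C\varepsilon^2$ and $P\preceq2\sum_te_te_t^T$. Moreover,
$$\delta p=\frac{aL_T}{\sqrt n},\qquad \sum_t\sqrt{\Delta_t}\,e_t=\frac{aL_{T-1}}{\sqrt n}.$$
The squared distance between these two vectors is at most $\Delta_{T+1}+Cn^{-1/3}$. Thus, on $\mathcal G$,

$$\Big|\delta p-\sum_t\sqrt{\Delta_t}\,q_t\Big|\le C\varepsilon,\qquad \delta^2|p|^2\le\bar s+o(1),\qquad \max_iP_{ii}\le\frac{\varepsilon^{-3}}n. \tag{B.1}$$

### Step 2: Coupling the noise to the side information

Let $\Pi_t$ project onto the orthogonal complement of $q_1,\dots,q_t$. Define
$$\Gamma_tw=\sqrt{1-\varepsilon}\,\big(q_t(\Pi_tw)^T+(\Pi_tw)q_t^T\big).$$
The maps $\Gamma_t/\sqrt{1-\varepsilon}$ are partial isometries with mutually orthogonal ranges. If $Q$ projects onto the sum of these ranges, then
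$$\Sigma:=I-\sum_t\Gamma_t\Gamma_t^*=I-(1-\varepsilon)Q.$$
Take a standard Gaussian matrix $G'$ independent of $(z,S)$, and set
$$G=\sum_t\Gamma_t\zeta_t+\Sigma^{1/2}G'.$$

This matrix is standard Gaussian and independent of $z$. Indeed, integrating $e^{\mathrm i\langle M,G\rangle}$ over $G'$ gives
$$e^{-\|M\|^2/2}\prod_t\exp\big(\mathrm i\langle\Gamma_t^*M,\zeta_t\rangle+\tfrac12|\Gamma_t^*M|^2\big).$$
Given $z$, integrate over $\zeta_T,\dots,\zeta_1$ in that order. Each factor of the product integrates to 1. So $(z,Y)$ has the required law.

Until the last paragraph of the proof, condition on a value of $S$ in $\mathcal G$. Let $v_i\in\mathbb R^K$ be the centered $i$th row of $\mathbf Z$, and let $\bar u_i=\langle v_i,\mathbf 1\rangle=u_i-Kp_i$. Define $M_{ij}=\delta\langle v_i,v_j\rangle$ for $i\ne j$, and $M_{ii}=0$. Substituting $\zeta_t=y_t-\sqrt{\Delta_t}u$ gives

$$Y=Y_0(S)+M+N\bar u+\Sigma^{1/2}G', \tag{B.2}$$

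where $Y_0(S)$ is determined by $S$ and
$$Nw=\delta(pw^T+wp^T)-\sum_t\sqrt{\Delta_t}\,\Gamma_tw+\delta\operatorname{diag}\big((1-2p_i)w_i\big).$$

Replacing each $\Pi_tw$ by $w$ changes $Nw$ by at most $C|Pw|$ in norm. After this replacement, the first two terms cancel up to $C\varepsilon|w|$, by (B.1). Therefore
$$\|Nw\|\le C(\varepsilon|w|+|Pw|).$$
Put $H=(I+\varepsilon^{-2}P)^{1/2}$. We have $\Sigma^{-1}\preceq I+\varepsilon^{-1}Q$, and every symmetric $B$ satisfies $\|QB\|^2=\sum_t|\Pi_tBq_t|^2\le\|BP\|_F^2$. Hence
$$\|\Sigma^{-1/2}B\|^2\le\tfrac12\|HBH\|_F^2,\qquad \|\Sigma^{-1/2}Nw\|^2\le C\varepsilon|Hw|^2.$$
Fix $\gamma>1$ with $\gamma\bar s<1$. For all $B$ and $w$,

$$\|\Sigma^{-1/2}(B+Nw)\|^2\le\frac\gamma2\|HBH\|_F^2+C\varepsilon|Hw|^2. \tag{B.3}$$

### Step 3: Reduction to cumulants

We use the following inequality [10, Theorem 2.2 and Section 2.5]. Let $(x,X)$ be bounded, with $x$ a scalar and $X$ a vector, and let $G'$ be an independent standard Gaussian vector. Every polynomial $f$ of degree at most $D$ in $X+G'$ satisfies

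$$(\mathrm E[fx])^2\le\mathrm Ef^2\sum_{d=0}^D\frac1{d!}\sum_{j_1,\dots,j_d}\kappa(x,X_{j_1},\dots,X_{j_d})^2, \tag{B.4}$$

where $\kappa$ denotes the joint cumulant. In [10], $x$ is a function of $X$. Replacing $x$ by $\mathrm E[x\mid X]$ changes neither side.

Apply this to (B.2), with $x=x_{12}$ and $X=\Sigma^{-1/2}(M+N\bar u)$. Cumulants are multilinear, and tensor powers preserve the order on positive semidefinite forms. So (B.3) may be applied in each of the $d$ slots.

Each slot then contains either an *edge* $M_{ij}$, with weight $\gamma/2$, or a *mark* $\bar u_i$, with weight $C\varepsilon$. Once these types are fixed, the cumulants form an array $\mathcal K$ with $\ell\le2D$ indices in $[n]$. Its contribution is the product of the weights times $|H^{\otimes\ell}\mathcal K|^2/d!$.

**Lemma 4:** $|H^{\otimes\ell}\mathcal K|^2\le2|\mathcal K|^2$.

*Proof.* The $v_i$ are independent and centered. An entry of $\mathcal K$ therefore vanishes if some index value other than 1 or 2 occurs exactly once.

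Take a set $R$ of $r$ index positions and fix the other indices. In a nonzero entry, each position in $R$ holds 1 or 2, repeats a fixed or earlier value, or introduces a new value. At most $r/2$ values are new. So there are at most $(\ell+3)^rn^{r/2}$ nonzero entries.

The principal submatrix of $P^{\otimes r}$ on these entries has norm at most its trace. By (B.1), applying $P$ in the positions $R$ gives
$$|P^{\otimes R}\mathcal K|^2\le\big((\ell+3)\varepsilon^{-3}n^{-1/2}\big)^r|\mathcal K|^2.$$
Expanding $(I+\varepsilon^{-2}P)^{\otimes\ell}$, we obtain
$$|H^{\otimes\ell}\mathcal K|^2\le\big(1+(\ell+3)\varepsilon^{-5}n^{-1/2}\big)^\ell|\mathcal K|^2.$$
Finally, $D^2\varepsilon^{-5}n^{-1/2}\to0$ because $\beta\le1/4$. ∎

Consequently, the terms with $d\ge1$ in the sum (B.4) total at most

$$2\sum_{1\le|\alpha|\le D}\gamma^{\#\text{edges}}(C\varepsilon)^{\#\text{marks}}\,\kappa_\alpha^2. \tag{B.5}$$

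Here $\alpha$ ranges over multisets of unordered edges and marks, and $\kappa_\alpha$ is the joint cumulant of $x_{12}$ and the variables in $\alpha$.

### Step 4: Summing the cumulants

Let a mark contribute 1 to the degree of its vertex. If $\kappa_\alpha\neq0$, then $\alpha$ together with the edge $12$ is connected, and every vertex other than 1 and 2 has degree at least two.

Call a vertex other than 1 and 2 *inner* if its degree is two, and a *branch vertex* otherwise. Cut $\alpha$ at 1, 2 and the branch vertices. This leaves $j$ chains that join two such vertices, possibly equal, and $k$ chains that end in a mark. A lone mark counts as a chain. Let $b$ be the number of branch vertices and put $h=j+k$. Connectivity and degree counting give $j\ge b$ and $2j+k\ge3b$. Hence

$$2(j-b)+k\ge h/2. \tag{B.6}$$

*Contracting the chains.* In the formula expressing a cumulant as a sum over partitions, any partition that splits a chain contributes zero. We may therefore integrate out the inner vertices and treat each chain as one variable.

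We have $\mathrm Ev_iv_i^T=p_i(I-p_i\mathbf 1\mathbf 1^T)$ with $Kp_i\le1$. A product of the matrices in parentheses equals $I-\frac\nu K\mathbf 1\mathbf 1^T$ for some $\nu\in[0,1]$. So a chain from $i$ to $i'$ with inner vertices $i_1,\dots,i_\ell$ becomes
$$\delta^{\ell+1}p_{i_1}\cdots p_{i_\ell}\,\xi,\qquad \xi=\langle v_i,v_{i'}\rangle-\frac\nu K\bar u_i\bar u_{i'}.$$
A chain from $i$ to a mark becomes $\delta^\ell p_{i_1}\cdots p_{i_\ell}\,\xi$ with $\xi=(1-\nu)\bar u_i$.

By (B.1), $\gamma\delta^2|p|^2$ is bounded by a constant less than 1. Square the prefactors, include their weights from (B.5), and sum over all lengths and inner vertices. The resulting geometric series give at most $C\delta^2$ for each unmarked chain and $C\varepsilon$ for each marked chain.

*The remaining cumulant.* Each $\xi$ is bounded by $C$. For $i\ne i'$,
$$\langle v_i,v_{i'}\rangle=x_{ii'}-p_iu_{i'}-p_{i'}u_i+Kp_ip_{i'},\qquad \mathrm E|\bar u_{i'}|\le2Kp_{i'}.$$
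A chain with distinct ends therefore has $\mathrm E[\,|\xi|\mid z_i]\le C\omega\rho$. Also, $\mathrm E[x_{12}\mid z_1]\le\omega\rho u_1$ and $\mathrm Eu_1\le\omega\theta_n$.

Consider a partition of the $h+1$ variables. In each block, choose a spanning forest of its edges and integrate from the leaves. In the block containing $x_{12}$, include that edge and use 1 as a root. Each forest edge gives a factor $C\omega\rho$, and this root gives $\omega\theta_n$. By connectivity, the forests have at least $b+1$ edges in total.

The absolute coefficients in the partition formula sum to at most $(h+1)^{h+1}$. The remaining cumulant is thus at most
$$C^h(h+1)^{h+1}\,\omega\theta_n(\omega\rho)^{b+1}$$
in absolute value.

*The total.* There are at most $n^b$ choices of branch vertices and $(b+2)^{2h}$ choices of chain ends. Use $n\rho^2\delta^2=a^2\le1$, $\delta\le\varepsilon$ and (B.6). The contribution of $(b,j,k)$ to (B.5) is at most
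$$\theta_n^2\rho^2(CD\omega)^{6h}(n\rho^2)^b\delta^{2j}\varepsilon^k\le\theta_n^2\rho^2\big((CD\omega)^6\sqrt\varepsilon\big)^h.$$
For each $h\ge1$ there are at most $(h+1)^2$ such triples. Since $(D\omega)^6\sqrt\varepsilon\to0$, the sum (B.5) is $o(\theta_n^2\rho^2)$, uniformly on $\mathcal G$.

Now remove the conditioning. The term $d=0$ is $(\theta_n\rho L_T(1)L_T(2))^2$. Its mean is $\theta_n^2\rho^2\psi(s_T)^2\le e^2\theta_n^2\rho^2$. By Cauchy–Schwarz,
$$|\mathrm E[fx_{12}]|\le\sqrt{\mathrm Ef^2}\,\Big((e+o(1))\theta_n\rho+\sqrt{\mathrm P(\mathcal G^c)}\Big).$$
Since $\mathrm Ex_{12}^2=\theta_n\rho\ge1/n$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Fix an integer $R>3$ with $a\sqrt{1-3/R}>c(\theta)$, and split the points into $R$ nearly equal groups. We run the procedure below once for each pair of groups, holding that pair out. There are $O(1)$ runs, so it suffices to analyze one.

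Draw a Poisson variable with mean $n_0=(1-3/R)n$. Let $V$ consist of that many points outside the held-out groups, chosen independently of the data. There are enough points except with probability $e^{-\Omega(n)}$. For moment calculations, extend the model by extra points on this exceptional event. The expected number of injections of a $k$-element set into $V$ is then exactly $n_0^k$.

In Steps 1–3 only, $n$, $m$ and $a$ stand for $n_0$, $\rho n_0$ and $\delta\rho\sqrt{n_0}$. We still have $a>c(\theta)$.

### Step 1: Choosing the trees

For a rooted tree $T$, let $g(T)=a^{|E(T)|}$. Two rooted trees can be glued along a root-preserving isomorphism between subtrees that contain the roots. For $u\in\{0,1\}$, give a gluing the product of the following factors:

- $a$ for each unshared edge;
- $\theta$ for each glued non-root vertex that meets an unshared edge;
- $u$ if the root meets an unshared edge.

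Let $B_u(T,T')$ be the sum over all gluings. Extend $g$ linearly and $B_u$ bilinearly, and put $B=\theta B_1+(1-\theta)B_0$.

**Lemma 5:** There is a finite combination $h=\sum_Tc_TT$ with $ag(h)=1$, $B(h,h)<1$ and $B_0(h,h),B_1(h,h)\ge0$.

*Proof.* For $h$ with $v=B(h,h)>0$, put $s(h)=a^2g(h)^2/v$. Let $h^{[p]}$ be a new root with $p$ children, each carrying $h$, expanded multilinearly. Choosing which children are glued gives
$$B_u(h^{[p]},h^{[q]})=\sum_r\binom pr\binom qr r!\,v^r(ag(h)u)^{p+q-2r}.$$

Let $y=ag(h)u+\sqrt vZ$, and let $H_p$ be the monic Hermite polynomials for variance $v$. The displayed sum equals $\mathrm E[H_p(y)H_q(y)\mid u]$. Also, $g(h^{[p]})=(ag(h))^p=\mathrm E[H_p(y)\mid u=1]$. Hence every polynomial $\phi$ yields a combination $h'$ with
$$g(h')=\mathrm E[\phi(y)\mid u=1],\qquad B_u(h',h')=\mathrm E[\phi(y)^2\mid u]\ge0.$$

Polynomials are dense in $L^2$ of a finite Gaussian mixture. Letting $\phi$ approach the likelihood ratio of Appendix A makes $s(h')$ approach $a^2\psi_\theta(s(h))$.

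Start with the one-vertex tree, which has $s=a^2$. By (A.1) and $a^2\psi_\theta(1)>1$, we can increase $s$ by a fixed factor greater than 1 as long as $s\le1$. After finitely many steps, $s(h)>1$. Rescale so that $ag(h)=1$. ∎

### Step 2: The estimator and its moments

Fix $v_1$ with $B(h,h)<v_1<1$, and put $d=\lceil2\log n/\log(1/v_1)\rceil$. A *shape* $\tau$ is a path $w_0,\dots,w_d$, called its spine, with a tree $T_r$ from $h$ rooted at each $w_r$, $0<r<d$. Put $c_\tau=\prod_rc_{T_r}$. These trees and the two single end vertices are the *units* of $\tau$. Each unit has at most $b$ vertices, for a constant $b$.

For distinct $i,j\in V$, define
$$F_{ij}=\frac ma\sum_\tau c_\tau\,n^{-|E(\tau)|/2}\sum_\varphi Y^{\varphi(E(\tau))}.$$
The inner sum is over injections of the vertices of $\tau$ into $V$ that send $w_0$ to $i$ and $w_d$ to $j$. Thus $F_{ij}$ is multilinear of degree $O(\log n)$. Sums over $i,j$ below are over distinct points of $V$. Let
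$$S_k=\sum_{i,j}F_{ij}1\{z_i=z_j=k\}.$$

**Lemma 6:** We have
$$\mathrm ES_k=m^2,\qquad \operatorname{Var}S_k\le m^3(\log n)^C,$$
$$\mathrm E\sum_{i,j}F_{ij}^2\le CKm^2,\qquad \mathrm E\sum_{i,j}x_{ij}(F_{ij}-1)^2\le Cm^2.$$

*Proof.* A shape contributes to $\mathrm ES_k$ only if all its vertices have label $k$. Therefore $\mathrm ES_k=(m/a)\,m\,a^dg(h)^{d-1}=m^2$.

*Overlays.* An overlay consists of two shapes $\tau,\tau'$ and a partial matching of their vertices, recording which vertices have the same image. The matched vertices and shared edges form a forest. Let $J$ be its number of components. The glued graph has
$$|E(\tau)|+|E(\tau')|+2-\#\text{shared edges}-J$$
vertices. If $J\ge1$, it is connected and has cycle rank $J-1$.

By (II.2), each second moment we need is $(m/a)^2$ times a sum of overlay weights

$$c_\tau c_{\tau'}\,n^{2-J}\,\mathrm E\Big[\chi\prod_{e\text{ unshared}}\frac{ax_e}\rho\prod_{e\text{ shared}}(1+\delta^2x_e)\Big]. \tag{C.1}$$

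For $\sum F_{ij}^2$ and $\sum x_{ij}F_{ij}^2$, corresponding endpoints must be matched, and $\chi$ is $1$ and $x_{w_0w_d}$ respectively. For $S_k^2$, all overlays occur, and $\chi$ requires all endpoints to have label $k$.

*Skeletons.* Call an interior unit *free* if none of its vertices is matched. Call two interior units, one from each shape, a *twin* if:

- their roots are matched;
- the two spine edges at one root are shared with the two at the other;
- every matched vertex in either unit is joined to its root by shared edges.

A twin is a gluing of the kind used in Step 1. All other units are *special*.

There are at most $C(J+1)$ special units. To see this, take a component of the shared forest that meets several units of $\tau$. These units form an interval, and the corresponding part of the spine is also a path in $\tau'$. Such a path has at most $b$ non-spine edges at each end. So every unit more than $b$ steps from both ends of the interval satisfies the first two twin conditions. It fails the third only if another component lies wholly inside it or its partner. Each component causes at most two such failures. The same argument applies to $\tau'$.

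The *skeleton* of an overlay is obtained by erasing the non-root vertices of its free units and twins. The erased contents can be chosen independently, without changing $J$ or the classification of the units.

There are at most $(Cd)^{C(J+1)}$ skeletons with a given $J$. Indeed, first specify the special units and the matching among their vertices. Each run of other units is entirely free or consists entirely of twins, since the spine neighbors of a twin are matched. A run of twins is determined by its first partner and a direction.

*Summing within a skeleton.* We sum over the erased contents before taking absolute values. The root of a free unit meets an unshared edge, so its label must be nonzero. Its contents therefore contribute exactly $g(h)=1/a$.

A twin with root $w$ contributes $B_{u_w}(h,h)+o(1)$, since its contents have bounded size, $\delta\to0$ and $\theta_n\to\theta$. The mean absolute value of this factor is at most $v_1$.

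Now bound the product over the shared edges of the skeleton by $(1+\delta^2)^{Cd}\le2$. Let $U$ be its set of unshared edges. Twin roots are not endpoints and do not meet $U$, so their labels can be averaged separately. Also, $|U|$ differs from the number of free units by $O(J+1)$. A skeleton with $t$ twins thus has total weight at most

$$C^{J+1}v_1^t\,n^{2-J}\rho^{-|U|}\,\mathrm E\Big[\chi\prod_{e\in U}x_e\Big] \tag{C.2}$$

in absolute value.

A component of $U$ with $r$ vertices has a common nonzero label with probability $\theta_n\rho^{r-1}$. For $J\ge1$, the cycle rank of $U$ is at most $J-1$, so

$$\mathrm E\prod_{e\in U}x_e\le\rho^{|U|-J+1}. \tag{C.3}$$

This bound gains a factor $\theta_n$ if $U\ne\emptyset$. Alternatively, it gains a factor $\rho$ if we also require $z_{w_0}=k$.

*The variance of $S_k$.* The overlays with $J=0$ contribute exactly $(\mathrm ES_k)^2$. By (C.2) and (C.3), the others contribute at most
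$$\sum_{J\ge1}(Cd)^{CJ}m^{4-J}\le m^3(\log n)^C.$$

*The other two bounds.* Here a skeleton contributes at most $C^Jv_1^t\,nm^{3-J}$. There are four cases.

1) The endpoints $w_0,w_d$ lie in the same component. Then the whole spine is shared, so $t\ge d-CJ$. Since $v_1^d\le n^{-2}$, these skeletons contribute $o(m^2)$ in total.

2) The endpoints lie in different components and $J\ge3$. The total is at most $n(\log n)^C=o(m^2)$.

3) Only the endpoints are matched. The contribution is exactly $Km^2$, for either choice of $\chi$.

4) The endpoints lie in different components, $J=2$, and some edge is shared. All non-free units lie within $t+C$ steps of the ends of the spines. So there are at most $C(t+1)^C$ skeletons with $t$ twins, and the sum over $t$ converges. Since $U\neq\emptyset$, the total for $\chi=1$ is at most $C\theta_nnm=CKm^2$. One endpoint has its only edge shared and so does not meet $U$. For $\chi=x_{w_0w_d}$, averaging its label gains a factor $\rho$, and the total is at most $C\rho nm=Cm^2$.

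Thus $\mathrm E\sum F_{ij}^2\le CKm^2$ and $\mathrm E\sum x_{ij}F_{ij}^2\le Km^2+Cm^2$. Finally, $\mathrm E\sum x_{ij}F_{ij}=\mathrm E\sum x_{ij}=Km^2$. ∎

This proves part (i). Set $F=0$ on the exceptional Poisson event, which changes $\mathrm E\sum x_{ij}F_{ij}$ by $o(1)$. Lemma 6 and Cauchy–Schwarz show that some choice of $V,i,j$ gives correlation with $x_{ij}$ bounded away from zero. By (II.2), relabeling $i,j$ as $1,2$ preserves this correlation.

### Step 3: Evaluating the estimator

Every shape has at most $k_0=bd+2=O(\log n)$ vertices. Color $V$ independently and uniformly with $k_0$ colors. Keep only embeddings whose vertices have distinct colors, and divide each by the probability of this event. That probability depends only on the number of vertices and is at least $e^{-k_0}$. The result is an unbiased estimate of $F_{ij}$.

It can be computed by dynamic programming along the spine. A state records the starting point, the current point and the set of colors used. Each transition adds a unit with at most $b$ vertices. This takes $n^{O(1)}$ operations.

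All moments in (II.2) are nonnegative. The summed second moments of these estimates are therefore at most $e^{2k_0}$ times $\mathrm E\sum F_{ij}^2$ computed with $|c_T|$ in place of $c_T$. In the proof of Lemma 6, each free unit or twin then contributes at most a constant. This costs a factor $C^d$, so the result is $n^{O(1)}$.

Averaging over polynomially many independent colorings now gives $\hat F$ with
$$\mathrm E\sum_{i,j}(\hat F_{ij}-F_{ij})^2\le1/n.$$

### Step 4: Candidate sets

Return to the original meaning of $n,m,a$. Put $m_0=\rho n_0$, and let $V_k$ be the part of cluster $k$ in $V$. Apply Lemma 6 with the inequalities of Markov, Chebyshev and Chernoff. Since $K(\log n)^C/m\to0$, the following hold for all $k$ with probability $1-o(1)$:
$$0.9m_0\le|V_k|\le1.1m_0,\qquad \sum_{i,j\in V_k}\hat F_{ij}\ge0.9m_0^2,$$
$$\sum_{i,j\in V_k}\hat F_{ij}^2\le m^2\log n,\qquad \sum_{i,j\in V}\hat F_{ij}^2\le nm\log n.$$
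The third bound needs no union bound, because Lemma 6 controls $\sum x_{ij}(F_{ij}-1)^2$ over all clusters at once.

Pairs in $V_k$ with $\hat F_{ij}<1/2$ contribute at most $0.61m_0^2$ to $\sum_{i,j\in V_k}\hat F_{ij}$. By Cauchy–Schwarz, at least $m^2/(C\log n)$ ordered pairs in $V_k$ have $\hat F_{ij}\ge1/2$.

Put $N_i=\{j:\hat F_{ij}\ge1/2\}$ and $n'=2n\sqrt\rho\log n$. Call $i$ *heavy* if $|N_i|>n'$. Since $\sum_i|N_i|\le4nm\log n$, there are at most $n'$ heavy points. The *candidates* are the set of heavy points and the sets $N_i$ for non-heavy $i$.

Every cluster meets some candidate in at least $m/(C\log n)$ points. If half of the pairs counted above start at a heavy point, use the heavy set. Otherwise, averaging gives a suitable $N_i$.

### Step 5: Testing held-out pairs

In this step $\|\cdot\|$ is the operator norm. For $N\subseteq V$, let $Y_N$ be the principal submatrix of $Y$, with zero diagonal. Put
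$$X_N=\delta\sum_k\mathbf 1_{N\cap V_k}\mathbf 1_{N\cap V_k}^T,\qquad \eta=\sqrt n\,\rho^{1/5}.$$
With probability $1-o(1)$, we have $\|Y_N-X_N\|\le\eta$ for all $N$ of size at most $n'$. Indeed, the missing diagonal has norm at most $\delta$. For a fixed unit vector, Hoeffding's inequality bounds the probability that the quadratic form of the noise exceeds $\eta/4$ in absolute value by $2e^{-\eta^2/C}$. The sets $N$ and their $1/4$-nets give $e^{O(n'\log n)}$ vectors, and $n'\log n=o(\eta^2)$.

For each candidate, let $\hat X_N$ be the spectral part of $Y_N$ with eigenvalues above $2\eta$. Since $X_N\succeq0$, Weyl's inequality gives
$$\|\hat X_N-X_N\|\le3\eta,\qquad \|\hat X_N\|\le C\sqrt n,\qquad \|\hat X_N\|_F\le2\|X_N\|_F\le C\delta\sqrt{nm}.$$
For distinct held-out points $j,j'$, compute
$$t_N(j,j')=Y_{j,N}\,\hat X_N\,Y_{N,j'}.$$

Write $Y_{N,j}=\delta b_j+w_j$, where $b_j$ indicates the points of $N$ in the cluster of $j$, and $b_j=0$ if $j$ is an outlier. Condition on the labels and everything computed within $V$. The vectors $w_j,w_{j'}$ then have independent, centered, uniformly sub-Gaussian entries.

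We have $|b_j|^2\le2m$, so
$$\delta^2b_j^T\hat X_Nb_{j'}=\delta^3x_{jj'}|b_j|^4+O(\delta^2m\eta).$$
By Hoeffding's inequality, the two cross terms are $O(\delta\sqrt{nm}\log n)$. Applying it first to each coordinate of $\hat X_Nw_{j'}$, and then to $w_j$, gives
$$|w_j^T\hat X_Nw_{j'}|\le\|\hat X_N\|_F\log^2n.$$
These bounds fail with probability $n^{-\Omega(\log n)}$. Hence, simultaneously for all candidates and held-out pairs,
$$t_N(j,j')=\delta^3x_{jj'}|b_j|^4+O(\delta n\rho^{1/5}).$$

Link $j$ and $j'$ if $t_N(j,j')>\delta n\rho^{1/10}$ for some candidate $N$. If $x_{jj'}=0$, no candidate passes. If $x_{jj'}=1$, Step 4 provides a candidate whose main term is at least $\delta n/(C\log^2n)$, and this candidate passes.

Every pair of points is held out in some run. With probability $1-o(1)$, the links are therefore exactly the pairs with $x_{jj'}=1$. The nontrivial components of the link graph are the clusters, and its isolated points are the outliers. ∎
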